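\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{amsmath,amsthm,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Mirror Routes: Tight Hop and Round Complexity of\\ Sequential Model Migration in Edge Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Serverless Federated Learning (FL) can be carried out by passing one model among edge base stations, each of which trains it with a cluster of clients. The non-convex guarantee for EdgeFLow, a recent framework of this kind, has a heterogeneity floor that no amount of training removes. We remove the floor and the bounded-gradient assumption by choosing the route of the model, with no change to the update rule or the messages. On any network with $M$ stations and diameter $D$, our \emph{mirror route} reaches gradient norm $\eps$ in $O(\sqrt{MD}\,\eps^{-2-1/(1+\nu)})$ hops as $\eps\to0$. Here $\nu=0$ requires only Lipschitz gradients, and $\nu\in(0,1]$ corresponds to $\nu$-H\"older cluster Hessians. The best earlier bounds that we know for uncorrected sequential training give $O(\min\{M,D\sqrt M\}\,\eps^{-3})$. Thus the network factor improves without extra smoothness, and Lipschitz Hessians lower the exponent from $3$ to $5/2$. For $\nu>0$, the leading heterogeneity term in the number of rounds is independent of $M$ and $D$. We prove matching worst-case lower bounds for hops and rounds, valid for every adaptive route and every admissible learning-rate schedule.
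\end{abstract}

\section{Introduction}
Federated Learning (FL) \cite{mcmahan} trains a shared model on data that stay on their devices. In edge networks, much of its cost comes from moving parameters to and from a distant server. EdgeFLow, proposed by Shi \emph{et al.} \cite{shi}, avoids this traffic. In round $t$ a single cluster $m(t)$ of $N_{m(t)}$ clients takes $K$ local steps with learning rate $\eta$. Its base station averages the results and forwards the model. For $LK\eta<1$, Theorem~1 of \cite{shi} bounds the mean squared gradient norm over $T$ rounds by
\begin{equation}\label{eq:old}
\frac{4\Delta}{K\eta T}+\frac2T\sum_{t<T}\lambda_{m(t)}^2+\frac2T\sum_{t<T}\frac{L\eta\sigma^2}{N_{m(t)}}+\frac43L^2K^2\eta^2G^2 .
\end{equation}
Here $\Delta$ is the initial gap, $L$ the smoothness constant, $\sigma^2$ the noise variance, $G$ a gradient bound, and $\lambda_m$ the heterogeneity of cluster $m$. The second term does not vanish. The non-convex bound for the related Fed-CHS method \cite{yan} has a similar floor.

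The floor is known to disappear when each cluster is a single client and the visits are balanced. To reach gradient norm $\eps$ under heterogeneity $\lambda$, the leading heterogeneity term in the number of migrations is $O(ML\lambda\Delta\eps^{-3})$ for a cyclic order with $K=1$ \cite{mishchenko,koloskova}. For random reshuffling with local steps, Li and Lyu \cite{lilyu} obtain $O(\sqrt M L\lambda\Delta\eps^{-3})$, but each such migration may cross the whole network. Another line of work attains an $\eps^{-2}$ dependence by storing gradients and correcting the updates \cite{even,crawshaw}. We ask how well EdgeFLow itself can perform, with no stored gradients and only the model in transit.

Our route combines three existing devices. Retracing an order backwards is Strang splitting \cite{strang}, which Rajput \emph{et al.} \cite{rajput} applied to SGD on quadratics under the name FlipFlop. Shuffling blocks, and averaging an order with its reversal, are studied in \cite{nguyen}. Several aggregations per visit are used in \cite{yan}. Shaw and Whalley \cite{shaw} explain that the discretization error of gradient steps limits the benefit of reversal, and they overcome it with momentum on strongly convex problems. We use the fact that in EdgeFLow this error can be reduced inside a cluster at no cost in hops.

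Hessian regularity was used for strongly convex reshuffling in \cite{haochen,jli}. Like \cite{jli}, we center partial sums of gradients before a Taylor expansion. Lower bounds for arbitrary permutations on strongly convex problems appear in \cite{rajput,cha}. Our hop lower bound is in the spirit of the order barrier for splitting methods with positive coefficients \cite{sheng}.

This paper makes three contributions.
\begin{itemize}
\item We prove a non-convex bound for EdgeFLow with neither a floor nor a gradient bound. It allows unequal clusters, local steps and stochastic gradients.
\item We derive hop and round counts on every connected network. The hop count improves the earlier dependence on the network and, under H\"older Hessians, the earlier exponent of $\eps$.
\item We prove lower bounds for both counts that hold for all routes and all admissible learning-rate schedules.
\end{itemize}
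Section~\ref{sec:model} describes the model and the route, and Section~\ref{sec:theory} proves convergence. Section~\ref{sec:comm} determines the communication cost. Section~\ref{sec:con} concludes.

\section{System Model}\label{sec:model}
We first recall the training procedure and then specify the route.

\subsection{Problem Setup}
There are $N$ clients with objectives $f_n:\mathbb R^d\to\mathbb R$. They form $M\ge2$ clusters $\mathcal N_m$ of sizes $N_m$. Put
\[
w_m=\frac{N_m}N,\qquad \bar N=\frac NM,\qquad F_m=\frac1{N_m}\sum_{n\in\mathcal N_m}f_n,\qquad F=\sum_m w_mF_m .
\]
In round $t$, every client $n\in\mathcal N_{m(t)}$ starts from $\theta^t_{n,0}=\theta^t$, and EdgeFLow performs
\begin{equation}\label{eq:update}
\theta^t_{n,k+1}=\theta^t_{n,k}-\eta\tilde g^t_{n,k}\quad(0\le k<K),\qquad
\theta^{t+1}=\frac1{N_{m(t)}}\sum_{n\in\mathcal N_{m(t)}}\theta^t_{n,K},
\end{equation}
where $\tilde g^t_{n,k}$ is a stochastic gradient of $f_n$ at $\theta^t_{n,k}$. The sequence $m(0),m(1),\dots$ is the \emph{route}.

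The stations form a connected undirected graph of diameter $D$. Moving from $m(t)$ to $m(t+1)$ costs their graph distance in \emph{hops}, so staying in place is free. We count the rounds $T$ and the hops $H$. On the complete graph, $H$ is the number of migrations.

\subsection{Mirror Route Framework}
The route has three components.
\begin{enumerate}
\item \textbf{Grouping}: The clusters are partitioned into groups, each with a fixed internal order. Group $b$ has weight $W_b=\sum_{m\in b}w_m$, and $\mu=\max_bW_b$.
\item \textbf{Dwelling}: A visit to cluster $m$ lasts $J_m$ rounds, where the positive integers $J_m$ are proportional to $N_m$. Put $Q=\sum_mJ_m$.
\item \textbf{Mirroring}: A \emph{tour} sweeps through the groups in a fresh random order, and then visits the same clusters in exactly the opposite order.
\end{enumerate}
A single group gives a deterministic route with $\mu=1$. Singleton groups of equal weight give $\mu=1/M$.

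\begin{algorithm}[ht]
\KwIn{groups, dwell times $J_m$, local steps $K$, learning rate $\eta$, number of tours $R$}
\For{tour $r=0,\dots,R-1$}{
Draw independent uniform keys $U_b\in[0,1]$, one per group\;
List the groups by increasing key, giving a cluster order $\pi_1,\dots,\pi_M$\;
\For{$m=\pi_1,\dots,\pi_M,\pi_M,\dots,\pi_1$}{
Send the model to station $m$ and run $J_m$ rounds of \eqref{eq:update}\;}}
\Return $\hat\theta=\theta^{2Qr}$ for a uniformly random $r\in\{0,\dots,R-1\}$\;
\caption{EdgeFLow on a mirror route}\label{alg}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}
We state the assumptions, prove the convergence theorem, and then interpret its terms.

\begin{assumption}[Smoothness]\label{a1}
Each $\nabla f_n$ is $L$-Lipschitz, and $F(\theta^0)-\inf F\le\Delta$.
\end{assumption}
\begin{assumption}[Noise]\label{a2}
Given the route and all earlier steps, the stochastic gradients of a step are independent across clients, unbiased, and of variance at most $\sigma^2$.
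\end{assumption}
\begin{assumption}[Heterogeneity]\label{a3}
There are $\lambda>0$ and $\zeta\ge0$ such that, for every $\theta$,
\[
\sum_mw_m\|\nabla F_m(\theta)-\nabla F(\theta)\|^2\le\lambda^2,\qquad
\max_m\frac1{N_m}\sum_{n\in\mathcal N_m}\|\nabla f_n(\theta)-\nabla F_m(\theta)\|^2\le\zeta^2 .
\]
\end{assumption}
The bounds in \cite{shi} are written along the iterates. When they hold at every $\theta$, Assumption~\ref{a3} follows with $\lambda^2=\sum_mw_m\lambda_m^2$ and $\zeta=G$.

\begin{assumption}[Regularity of order $\nu$]\label{a4}
There are $\nu\in[0,1]$ and $\rho>0$ such that, for every $m$ and $\theta$, some symmetric matrix $A_m$ with $\|A_m\|\le L$ satisfies
\[
\|\nabla F_m(\theta+v)-\nabla F_m(\theta)-A_mv\|\le\rho\|v\|^{1+\nu}\quad\text{for all }v .
\]
\end{assumption}
\emph{For $\nu=0$ this is no additional assumption}: take $A_m=0$ and $\rho=L$. We therefore always take $\rho\le L$ when $\nu=0$. For $\nu>0$ the assumption holds if each $\nabla^2F_m$ is $\nu$-H\"older with constant $\rho$. Define
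\[
L_*=\min\{L,(\rho\lambda^\nu)^{1/(1+\nu)}\}.
\]

\begin{theorem}\label{th:upper}
Let Assumptions \ref{a1}--\ref{a4} hold. Put $\Gamma=2QK\eta$ and $\gamma=L\Gamma$, and suppose that $\gamma\le1/8$. After $T=2QR$ rounds, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\begin{split}
\E\|\nabla F(\hat\theta)\|^2\le\frac{2\Delta}{K\eta T}+C\Big[&\frac{L\eta\sigma^2}{\bar N}+L^2\eta^2\big((K-1)^2\zeta^2+(K-1)\sigma^2\big)+L_*^2\eta^2\lambda^2\\
&+\rho^2(\mu\Gamma^2\lambda^2)^{1+\nu}+\gamma^4\mu(\mu+\gamma)\lambda^2\Big],
\end{split}
\end{equation}
where $C$ is an absolute constant.
\end{theorem}

The proof uses two lemmas about a single tour. Condition on everything before the tour, and call its starting point $\theta$. The tour has $I=2QK$ local steps $j=0,\dots,I-1$, and step $j$ takes place in cluster $m_j$. Let $g=\nabla F(\theta)$ and $u_m=\nabla F_m(\theta)-g$, so that $\sum_mw_mu_m=0$. With the matrices $A_m$ taken at $\theta$, define
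\[
p_j=\eta\sum_{i<j}u_{m_i},\qquad q_j=\eta\sum_{i<j}A_{m_i}p_i,\qquad Z=\frac1I\sum_{j<I}A_{m_j}q_j,\qquad \delta=\sqrt\mu\,\Gamma\lambda .
\]
For a random sequence write $[a]_k=(\E\frac1I\sum_{j<I}\|a_j\|^k)^{1/k}$. For a single random vector write $[X]_k=(\E\|X\|^k)^{1/k}$.

\begin{lemma}[Route]\label{l:route}
We have (a) $p_I=0$ and $\|q_I\|\le\frac32\Gamma\eta L_*\lambda$; (b) $[p]_4\le\delta$ and $[q]_4\le\gamma\delta$; (c) $\|\E Z\|\le\gamma^2\mu\lambda$.
\end{lemma}
\begin{proof}
(a) Cluster $m$ takes $w_mI$ steps, so $p_I=0$. Since $m_{I-1-j}=m_j$,
\begin{equation}\label{eq:mirror}
p_{I-1-j}=-p_{j+1}=-p_j-\eta u_{m_j}.
\end{equation}
Pairing step $j$ with step $I-1-j$ gives $q_I=-\frac12\Gamma\eta\sum_mw_mA_mu_m$. The last sum has norm at most $L\lambda$.

For a second bound, take any $v$ of norm $(\lambda/\rho)^{1/(1+\nu)}$. By Assumptions \ref{a3} and \ref{a4}, the vectors $A_mv-(\nabla F(\theta+v)-g)$ have $w$-weighted root mean square at most $3\lambda$. Symmetry of $A_m$, the identity $\sum_mw_mu_m=0$ and Cauchy--Schwarz give $\ip{v}{\sum_mw_mA_mu_m}\le3\lambda^2$. Hence the sum also has norm at most $3\lambda(\rho\lambda^\nu)^{1/(1+\nu)}$.

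(b) Label each step by its cluster, its sweep, and its position within the visit. The set of labels is deterministic. Put
\[
v_b=\frac\Gamma2\sum_{m\in b}w_mu_m,\qquad \alpha_b=\frac\Gamma2\sum_{m\in b}w_m\|u_m\| .
\]
Then $\sum_bv_b=0$ and $\|v_b\|\le\alpha_b$. Cauchy--Schwarz gives $\sum_b\alpha_b\le\Gamma\lambda/2$ and $\sum_b\alpha_b^2\le\delta^2/4$.

At a forward label in group $b$ we have $p=\sum_{c:U_c<U_b}v_c+v'$, where $v'=\frac\Gamma2\sum_{m\in b}\vartheta_mw_mu_m$ with deterministic $\vartheta_m\in[0,1]$. By \eqref{eq:mirror}, $-p$ has this form at a backward label. Subtracting $U_b\sum_cv_c=0$ yields
\begin{equation}\label{eq:keys}
\pm p=\sum_{c\ne b}\big(\mathbf 1\{U_c<U_b\}-U_b\big)v_c+(v'-U_bv_b),\qquad\|v'-U_bv_b\|\le\alpha_b\le\delta/2 .
\end{equation}
Given $U_b$, the coefficients in the sum are independent and centered, with second and fourth moments at most $1/4$. The fourth moment of the norm of the sum is thus at most
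\[
\tfrac14\sum_c\alpha_c^4+\tfrac3{16}\sum_{c\ne c'}\alpha_c^2\alpha_{c'}^2\le(\delta/2)^4 .
\]
Minkowski's inequality and averaging over labels give $[p]_4\le\delta$. The bound on $q$ follows from $\|q_j\|\le\frac\gamma I\sum_{i<I}\|p_i\|$.

(c) Summing over pairs of labels,
\[
Z=\frac\Gamma{I^2}\sum_{i,j}\mathbf 1\{i\text{ precedes }j\}A_{m_j}A_{m_i}p_i .
\]
Let $j$ belong to group $a$ and $i$ to group $b$, where $a=b$ is allowed. The indicator depends only on $U_a$ and $U_b$, and \eqref{eq:keys} gives $\|\E[p_i\mid U_a,U_b]\|\le\alpha_a+\alpha_b$. Group $b$ has $W_bI$ labels. Therefore
\[
\|\E Z\|\le\Gamma L^2\sum_{a,b}W_aW_b(\alpha_a+\alpha_b)\le2\Gamma L^2\mu\sum_b\alpha_b\le\gamma^2\mu\lambda.\qedhere
\]
\end{proof}

The second lemma is the usual averaged-iterate argument for local SGD \cite{stich}. Let $z_j$ be the mean of the active clients' models before step $j$, and let $z_I$ be the model at the end of the tour. Averaging and migration preserve this mean, so
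\begin{equation}\label{eq:z}
z_{j+1}=z_j-\eta\big(\nabla F_{m_j}(z_j)+d_j+\xi_j\big).
\end{equation}
Here $\xi_j$ is the clients' mean gradient noise, and $d_j$ is the mean of their true local gradients minus $\nabla F_{m_j}(z_j)$.

\begin{lemma}[Local training]\label{l:local}
Put $\bar d=2L\eta((K-1)\zeta+\sqrt{K-1}\,\sigma)$ and $\bar\sigma^2=\sigma^2/(I\bar N)$. Then $[d]_2\le\bar d$, $\E\xi_j=0$, and $\E\|\frac1I\sum_{i<j}\xi_i\|^2\le\bar\sigma^2$ for $j\le I$.
\end{lemma}
\begin{proof}
Condition on the route. The $\xi_j$ are martingale differences whose variances sum to at most $\sum_mw_mI\sigma^2/N_m=I\sigma^2/\bar N$. This proves the claims about the noise.

Within a round, let $V_k^2$ be the expected mean squared distance of the local models from their mean after $k$ steps. Subtracting the mean over clients is an orthogonal projection. Hence the centered true gradients at step $k$ have root mean square at most $\zeta+LV_k$, and
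\[
V_k\le\eta\Big(k\zeta+L\sum_{i<k}V_i+\sqrt k\,\sigma\Big).
\]
As $LK\eta\le1/2$, we get $L\max_{k<K}V_k\le\bar d$. Finally, $\E\|d_j\|^2\le L^2V_k^2$ when $j$ is step $k$ of its round.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
We compare $z_j$ with the path $y_j=\theta-p_j+q_j$. Define $\varrho_j$ and $h_j$ by
\[
\nabla F_{m_j}(y_j)=g+u_{m_j}+A_{m_j}(q_j-p_j)+\varrho_j,\qquad h_j=\nabla F_{m_j}(z_j)-\nabla F_{m_j}(y_j).
\]
Since $2+2\nu\le4$, Assumption~\ref{a4} and Lemma~\ref{l:route}(b) give $[\varrho]_2\le\rho(2\delta)^{1+\nu}\le4\rho\delta^{1+\nu}$. Subtracting $y_{j+1}-y_j=-\eta(u_{m_j}-A_{m_j}p_j)$ from \eqref{eq:z} and summing gives
\begin{equation}\label{eq:err}
z_j-y_j=-\frac\Gamma I\sum_{i<j}\big(g+A_{m_i}q_i+\varrho_i+h_i+d_i+\xi_i\big).
\end{equation}

First we bound $h$. All second moments are finite by Assumptions \ref{a1} and \ref{a2}. From $\|h_j\|\le L\|z_j-y_j\|$ and \eqref{eq:err},
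\[
[h]_2\le\gamma\big(\|g\|+\gamma L\delta+4\rho\delta^{1+\nu}+[h]_2+\bar d+\bar\sigma\big).
\]
Because $\gamma\le1/8$, it follows that
\[
[h]_2\le\tfrac17\big(\|g\|+4\rho\delta^{1+\nu}+\bar d\big)+\tfrac87\gamma(\gamma L\delta+\bar\sigma).
\]

Next we take $j=I$ in \eqref{eq:err}. Since $p_I=0$,
\[
z_I-\theta=-\Gamma(g+Z+\bar\xi+Y),\qquad\bar\xi=\frac1I\sum_{j<I}\xi_j,\qquad Y=\frac1I\sum_{j<I}(\varrho_j+h_j+d_j)-\frac{q_I}\Gamma .
\]
The estimates above give $[Z]_2\le\gamma L\delta$ and $[Y]_2\le\frac17\|g\|+\beta$, where
\[
\beta=\tfrac87\big(\gamma^2L\delta+\gamma\bar\sigma+4\rho\delta^{1+\nu}+\bar d\big)+\tfrac32\eta L_*\lambda .
\]
Now apply the smoothness of $F$. In the linear term, only the means of $Z$ and $\bar\xi$ appear, so Lemmas \ref{l:route}(c) and \ref{l:local} yield
\begin{align*}
\frac{\E F(z_I)-F(\theta)}\Gamma
&\le-\tfrac67\|g\|^2+\|g\|(\beta+\gamma^2\mu\lambda)+\frac\gamma2\Big(\tfrac87\|g\|+\beta+\gamma L\delta+\bar\sigma\Big)^2\\
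&\le-\tfrac12\|g\|^2+\tfrac74(\beta+\gamma^2\mu\lambda)^2+\gamma(\beta+\gamma L\delta+\bar\sigma)^2 .
\end{align*}
The second line uses $ab\le a^2/7+7b^2/4$ and $-\frac67+\frac17+\frac8{49}<-\frac12$. The last two terms are at most an absolute constant times
\[
\gamma\bar\sigma^2+\bar d^{\,2}+L_*^2\eta^2\lambda^2+\rho^2\delta^{2+2\nu}+\gamma^4\mu^2\lambda^2+\gamma^3L^2\delta^2 .
\]
Here $\gamma\bar\sigma^2=L\eta\sigma^2/\bar N$ and $L^2\delta^2=\gamma^2\mu\lambda^2$. Taking total expectations, averaging over the $R$ tours and using $R\Gamma=K\eta T$ proves \eqref{eq:main}.
\end{proof}

\begin{remark}
The five terms in the bracket of \eqref{eq:main} are sampling noise, drift within a cluster, discretization error, the Taylor remainder, and the remaining effect of the order of visits. All vanish as $\eta\to0$. The number of tours, and hence of hops, is governed by $\Gamma$. At fixed $\Gamma$, longer visits and a smaller $\eta$ shrink the first three terms without adding hops. When $\nu=1$, the other two are $O(\Gamma^4)$. Unlike \eqref{eq:old}, the theorem concerns the models at the start of tours and needs the smaller range $\eta\le1/(16QKL)$.
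\end{remark}

We note two special cases.
\begin{itemize}
\item \textbf{IID clusters}: As $\lambda\to0$, only the local SGD terms remain. The drift depends on $\zeta$ and $\sigma$ in place of $G$, and it is zero for $K=1$.
\item \textbf{Sequential FL}: Take $N_m=J_m=1$, singleton groups and $\sigma=0$. For $\nu=0$, the bracket is $O(L^2\Gamma^2\lambda^2/M)$, which is the heterogeneity term of \cite{lilyu}. For $\nu>0$, the only term quadratic in $\Gamma$ is $O(L^2\Gamma^2\lambda^2/(MK)^2)$, which is smaller by a factor $MK^2$.
\end{itemize}

\section{Communication Complexity Results}\label{sec:comm}
In this section all clusters have size $\bar N$. We tune the route, prove the lower bounds, and compare with earlier guarantees.

\subsection{Achievable Cost}
\begin{corollary}\label{cor}
Let Assumptions \ref{a1}--\ref{a4} hold, and let $0<\eps\le\sqrt{L\Delta}$. On every connected network and for every $K$, Algorithm~\ref{alg} can be tuned so that $\E\|\nabla F(\hat\theta)\|^2\le\eps^2$ with $H=O(\bar H)$ hops and $T$ rounds, where
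\begin{align}
\bar H&=\frac\Delta{\eps^2}\bigg[\sqrt{MD}\,\lambda\Big(\frac\rho\eps\Big)^{\frac1{1+\nu}}+L\Big(\frac{MD\lambda}\eps\Big)^{\frac12}+L\Big(\frac{M^4D\lambda^2}{\eps^2}\Big)^{\frac15}+LM\bigg],\label{eq:H}\\
T&=O\bigg(\frac{\Delta\big(L_*\lambda+(K-1)L\zeta\big)}{K\eps^3}+\frac{L\Delta\sigma^2}{\bar NK\eps^4}+\frac{L\Delta\sigma\sqrt{K-1}}{K\eps^3}+\bar H\bigg).\label{eq:T}
\end{align}
The hidden constants are absolute. The hop bound does not depend on $\sigma$, $\zeta$ or $K$.
\end{corollary}
\begin{proof}
List the stations in depth-first order along a spanning tree. The distances between consecutive stations sum to at most $2M$. Cut the list into $\lceil M/D\rceil$ groups of $D$ consecutive stations, the last possibly shorter. Then $\mu=D/M$. A sweep spends at most $2M$ hops within groups and at most $D\lceil M/D\rceil\le2M$ hops reaching them. Hence $H\le8MR$.

For a large absolute constant $C'$, set
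\begin{align*}
\Gamma^{-1}&=C'\Big[\sqrt\mu\,\lambda(\rho/\eps)^{1/(1+\nu)}+L(\mu\lambda/\eps)^{1/2}+L(\mu\lambda^2/\eps^2)^{1/5}+L\Big],\\
\eta_*^{-1}&=C'\Big[\frac{L\sigma^2}{\bar N\eps^2}+\frac{L_*\lambda+(K-1)L\zeta+\sqrt{K-1}\,L\sigma}\eps\Big].
\end{align*}
Take $J_m=J=\lceil\Gamma/(2MK\eta_*)\rceil$, $\eta=\Gamma/(2MKJ)\le\eta_*$ and $R=\lceil4\Delta/(\Gamma\eps^2)\rceil$. The first term of \eqref{eq:main} is at most $\eps^2/2$, and so is the remainder. Since $\eps^2\le L\Delta$, we have $MR=O(\bar H)$. Finally, $T=2MJR\le2MR+R\Gamma/(K\eta_*)$.
\end{proof}

\subsection{Optimality Among All Routes}
The next theorem allows both the cluster and the learning rate of each round to be chosen with full knowledge of the objectives.

\begin{theorem}\label{th:lower}
Fix $L,\rho,\lambda,\Delta>0$, $\zeta\ge0$, $\nu\in[0,1]$, and integers $\bar N\ge1$ and $1\le D\le M-3$. Assume that $\rho\le L$ if $\nu=0$, and that $\zeta=0$ if $\bar N=1$. There is a network with $M$ stations and diameter at most $D$ such that, for every sufficiently small $\eps$, some noiseless instance of Assumptions \ref{a1}--\ref{a4} has the following property. For every $K$, every route and all learning rates $\eta_t\in(0,1/(LK)]$ in \eqref{eq:update}, reaching an iterate with $\|\nabla F(\theta^T)\|\le\eps$ requires
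\begin{equation}\label{eq:lower}
H\ge c\,\frac{\sqrt{MD}\,\lambda\Delta}{\eps^2}\Big(\frac\rho\eps\Big)^{\frac1{1+\nu}}
\qquad\text{and}\qquad
T\ge c\,\frac{\Delta\big(L_*\lambda+(K-1)L\zeta\big)}{K\eps^3},
\end{equation}
where $c>0$ is an absolute constant.
\end{theorem}

\begin{proof}
We build a long slope interrupted by gates and rescale it in the standard way \cite{carmon}. Three copies are placed on separate blocks of coordinates. Crossing a gate costs hops in the first block, local steps in the second, and rounds in the third. We may assume $D\ge2$. Indeed, a migration on a network of diameter $2$ costs at most two hops, so that case implies the case $D=1$.

\emph{1) The slope.} For an integer $P\ge1$, put $S=2\pi(P+1)$. Let $\chi$ be smooth, with $0\le\chi'\le1$, $\chi(s)=s$ for $s\le S$, and $\chi$ constant on $[S+1,\infty)$. The shape of its transition does not depend on $P$. For a vector $x$ and a scalar $s$, define
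\[
\Phi(x,s)=\sqrt{1+\|x\|^2}+32\,\omega(x)(1+\sin s)-\chi(s),\qquad\omega(x)=\frac{\|x\|^2}{1+\|x\|^2}.
\]
Then $\Phi(0,0)-\inf\Phi\le S+1\le14P$. The derivatives of orders one to three are bounded independently of $P$ and of the dimension.

Both terms of $\nabla_x\Phi$ are nonnegative multiples of $x$, and $\sqrt\omega\le\|\nabla_x\Phi\|\le65$. For $s\le S$ we have $\partial_s\Phi=32\omega\cos s-1$. Considering $\omega\le1/64$ and $\omega>1/64$ separately gives
\begin{equation}\label{eq:steep}
\|\nabla\Phi(x,s)\|>1/8\qquad\text{whenever }s\le S .
\end{equation}
The \emph{gates} are the slabs $|s-2\pi k|\le1$ for $k=1,\dots,P$. In a gate $\cos s>1/2$, so
\begin{equation}\label{eq:gate}
\partial_s\Phi\ge-1\ \text{ for all }x,\qquad\partial_s\Phi\ge7\ \text{ if }\|x\|>1 .
\end{equation}

\emph{2) The network and the perturbations.} Put $h=\lfloor(D+2)/4\rfloor\ge D/5$ and $B=\lfloor M/(2h)\rfloor\ge2$, so that $M/4\le Bh\le M/2$. Attach $B$ paths of $2h-1$ stations each to a hub, and attach all remaining stations to the hub as leaves. The diameter is $4h-2\le D$. The outermost $h$ stations of path $i$ form \emph{tip} $i$. Distinct tips are at distance at least $2h$.

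Let $u_m=e_i\in\mathbb R^B$ for stations in tip $i$. For all other stations let $u_m=-(\vartheta/B)\mathbf 1$, where $\vartheta=Bh/(M-Bh)\in[1/3,1]$. With $\alpha=1/(9\sqrt B)$, these vectors satisfy
\begin{equation}\label{eq:u}
\sum_mu_m=0,\qquad\alpha\le\|u_m\|\le1,\qquad\ip{u_{m'}}{u_m}\ge-3\|u_m\|^2 .
\end{equation}

Fix three smooth functions on $\mathbb R$:
\begin{itemize}
\item $\varsigma$ is $2\pi$-periodic, with $\varsigma(s)=s$ on $[-2,2]$;
\item $\Theta$ satisfies $\Theta'=1$ on $[-2,2]$ and $\Theta'=0$ outside $(-3,3)$;
\item $\psi$ has compact support, with $\psi(x)=x^2/2$ on $[-5,5]$.
\end{itemize}
Fix $\kappa>0$ so that $\kappa\max\{|\varsigma|,|\psi|,|\psi'|,|\psi''|\}\le1/65$ everywhere. Put $\phi(x,s)=\Theta(xe^{\kappa\varsigma(s)})$, and let $\Lambda$ be an antiderivative of $3-\varsigma$. Let $C_0\ge1$ be an absolute bound on the derivatives of orders one to three of $\Phi$, $\phi$ and $\Lambda$. Put
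\[
C_1=4C_0^2,\qquad \ell(a)=C_1\max\{a/L,(a/\rho)^{1/(1+\nu)}\}.
\]

Any finite set with at least two elements can be assigned numbers of absolute value in $[1/2,1]$ that sum to zero: use pairs $(1,-1)$ and at most one triple $(1,-\frac12,-\frac12)$. Choose such numbers $c_m$ for the clusters and, if $\zeta>0$, numbers $c'_n$ for the clients of each cluster.

\emph{3) The instance.} The objective of client $n\in\mathcal N_m$ is a sum over the three blocks below. Each block contributes $8\eps\ell\,(\Phi+b\varphi_n)(\cdot/\ell)$, with its own $P=\lfloor\Delta/(336\eps\ell)\rfloor$. Block C is omitted if $\zeta=0$. The starting point is the origin.
\begin{center}
\begin{tabular}{ccccc}
\toprule
Block&Dimension of $x$&$\varphi_n$&$\ell$&$b$\\
\midrule
A&$B$&$\ip{u_m}x$&$\ell(8\eps)$&$\lambda/(16C_0\eps)$\\
B&$1$&$c_m\phi(x,s)$&$\ell(\lambda)=C_1\lambda/L_*$&$\lambda/(16C_0\eps)$\\
C&$0$&$c'_n\Lambda(s)$&$C_1\zeta/L$&$\zeta/(16C_0\eps)$\\
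\bottomrule
\end{tabular}
\end{center}
Take $\eps$ so small that $\ell(8\eps)=C_1(8\eps/\rho)^{1/(1+\nu)}$ and that every block has $\ell\ge\ell(8\eps)$, $P\ge1$ and $b\alpha\ge32C_0$.

We check the assumptions. Suppose the second and third derivatives of $f$ are bounded by $C_0$, and $\ell\ge\ell(a)$. Then $a\ell f(\cdot/\ell)$ has Hessian norm at most $C_0L/C_1\le L/2$. The Taylor remainder of its gradient is at most
\[
aC_0\min\{2\|v\|/\ell,\ \|v\|^2/\ell^2\}\le2aC_0(\|v\|/\ell)^{1+\nu}\le\tfrac\rho2\|v\|^{1+\nu}.
\]
This covers the $\Phi$ term of each block and the perturbation in Block B. The perturbation in Block A is linear. The one in Block C is $L/2$-smooth and cancels in every $F_m$. Direct sums preserve these bounds. The perturbations cancel in $F$, and each block has gap at most $8\eps\ell\cdot14P\le\Delta/3$. The perturbation gradients have norms at most $\lambda/2$, $\lambda/2$ and $\zeta/2$. Thus all four assumptions hold.

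\emph{4) Crossings.} In the rescaled coordinates $(x,s)$ of a block, a local step is a gradient step on $\Phi+b\varphi_n$ with rate $\tau=8\eps\eta_t/\ell$. We have $K\tau\le1/C_1$ in all blocks, and $K\tau b\le1/C_1$ in Blocks B and C.

In Blocks A and B the clients of a cluster have the same objective, and a \emph{move} means one local step. In Block C a move means one round. Every move changes $s$ by at most $2C_0/C_1\le1/2$. In Block B the whole move has length at most $1/2$.

By \eqref{eq:steep}, $\|\nabla F(\theta^T)\|\le\eps$ forces $s>S$ in every block. For each gate, take the first iterate above it and the last earlier iterate below it. The moves that start strictly between these two times form a \emph{crossing}. They all start in the gate, and together they raise $s$ by at least $1$. Each block therefore has $P\ge\Delta/(672\eps\ell)$ disjoint crossings.

\emph{5) Block A: hops.} Fix a crossing. Move $j$ has the form $x_{j+1}=x_j-\tau_j(bu_{m_j}+\nabla_x\Phi)$, where $\|\nabla_x\Phi\|\le C_0\le b\alpha/2$. Call it \emph{inner} if $\|x_j\|\le1$, and \emph{outer} otherwise. By \eqref{eq:gate},
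\begin{equation}\label{eq:budget}
1\le\sum_{j\text{ inner}}\tau_j-7\sum_{j\text{ outer}}\tau_j .
\end{equation}
Let $j<j'$ be inner moves with only outer moves between them. Project $x_j-x_{j'}$, which has norm at most $2$, on the direction of $u_{m_j}$. By \eqref{eq:u}, $2\ge\frac12b\|u_{m_j}\|(\tau_j-7\sum_{j<i<j'}\tau_i)$. Hence
\begin{equation}\label{eq:return}
\tau_j-7\sum_{j<i<j'}\tau_i\le\frac4{b\alpha}.
\end{equation}

Cut the crossing greedily into $X$ maximal stretches of consecutive moves, each of which trains in at most $\lfloor B/2\rfloor$ distinct tips. For one stretch, let $v\in\mathbb R^B$ have entry $1/(3\sqrt B)$ at the tips used and $-1/\sqrt B$ at the others. Then $\|v\|\le1$ and $\ip{\mathbf 1}v\le-\sqrt B/3$. Consequently $\ip{u_m}v\ge\alpha$ for every cluster used in the stretch, and each of its moves lowers $\ip xv$ by at least $\tau_jb\alpha/2$. Compare the starting points of the first and last inner moves of the stretch. They are at distance at most $2$, so the rates of its inner moves, excluding the last one, sum to at most $4/(b\alpha)$.

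Apply \eqref{eq:return} to the last inner move of each stretch that has one. These applications use disjoint sets of outer moves. The only exception is the final inner move of the crossing, whose rate is at most $1/2$. Now \eqref{eq:budget} gives $1\le8X/(b\alpha)+1/2$, so $X\ge b\alpha/16\ge2$.

Between the first move of a stretch and the first move of the next, inclusive, the model trains in $\lfloor B/2\rfloor+1$ tips. This takes at least $2h\lfloor B/2\rfloor\ge2hB/3\ge M/6$ hops. Each crossing thus costs at least $(X-1)M/6\ge Mb\alpha/192$ hops. Since $M\alpha\ge\sqrt{2hM}/9$, summing over the $P$ crossings proves the first bound in \eqref{eq:lower}.

\emph{6) Block B: local steps.} Consider the potential $\Psi=s-\kappa\psi(x)$. In a gate,
\[
\nabla\phi=\Theta'(xe^{\kappa\varsigma})\,e^{\kappa\varsigma}\,(1,\kappa x),\qquad \tfrac34\le e^{\kappa\varsigma}\le\tfrac43 .
\]
This vector vanishes for $|x|>4$ and is orthogonal to $\nabla\Psi=(-\kappa x,1)$ for $|x|\le4$. A move $v=-\tau(\nabla\Phi+bc_m\nabla\phi)$ therefore raises $\Psi$ by at most
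\[
\tau(1-\partial_s\Phi)-\tfrac\kappa2\psi''(\tilde x)v_x^2
\]
for some $\tilde x$ with $|\tilde x-x|\le1/2$. Here we used $\kappa|\psi'\partial_x\Phi|\le1$. We apply \eqref{eq:gate} in three cases.
\begin{itemize}
\item If $|x|>4$, the increase is at most $-6\tau+\tau^2C_0^2/2\le0$.
\item If $1<|x|\le4$, then $\psi''(\tilde x)=1$, and the increase is at most $-6\tau$.
\item If $|x|\le1$, then $|v_x|\ge\tau(3b/8-C_0)\ge\tau b/4$. The increase is at most $2\tau-\kappa\tau^2b^2/32\le32/(\kappa b^2)$.
\end{itemize}
A crossing raises $\Psi$ by at least $1-2/65>1/2$, so it needs at least $\kappa b^2/64$ local steps. Hence $KT\ge P\kappa b^2/64=\Omega(L_*\lambda\Delta/\eps^3)$.

\emph{7) Block C: rounds.} This block uses the client-drift effect identified in \cite{scaffold}. Let $K\ge2$ and $\zeta>0$. In a round that starts in a gate, all local iterates stay within $3/2$ of its center. In the variable $y=3-\varsigma(s)$, a local step is then $y\mapsto(1+a_n)y-\tau$, with $a_n=\tau bc'_n$ and $K|a_n|\le1/4$. We have $(1+a_n)^k\le2$ for $k\le K$, and Taylor's theorem gives
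\[
(1+a_n)^K\ge1+Ka_n+K^2a_n^2/8 .
\]
The round starts at $y\ge2$, the $a_n$ average to zero, and $a_n^2\ge\tau^2b^2/4$. After averaging, $s$ has therefore increased by at most $2K\tau-(K\tau b)^2/16\le16/b^2$. Hence $T\ge Pb^2/16=\Omega(L\zeta\Delta/\eps^3)$. Together with Block B, this proves the second bound in \eqref{eq:lower}.
\end{proof}

\begin{remark}
Fix the other parameters and let $\eps\to0$. The hop bounds \eqref{eq:H} and \eqref{eq:lower} agree up to an absolute constant for all $\nu<1$, and for $\nu=1$ when $\rho\lambda\ge L^2$. In the remaining case they still agree in $M$, $D$, $\Delta$ and $\eps$. For $\nu>0$ and $\sigma=0$, the round bounds agree as well, so one route attains both lower bounds. Averaging the iterates does not help, because \eqref{eq:steep} holds on a half-space. The hop lower bound concerns the worst network of a given size and diameter. We do not claim that the noise terms in \eqref{eq:T} are optimal.
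\end{remark}

\subsection{Communication Savings}
Table~\ref{tab} compares the proved guarantees. To convert earlier results into hops, we run the cyclic order along a spanning tree and charge $D$ hops for each reshuffled migration.

\begin{table}[ht]
\centering
\caption{Leading hop count as $\eps\to0$, for $\sigma=0$, in units of $\lambda\Delta$}\label{tab}
\begin{tabular}{lll}
\toprule
Route&Setting&Hops\\
\midrule
Arbitrary \cite{shi}&Lipschitz and bounded gradients&no guarantee below the floor\\
Cyclic \cite{mishchenko,koloskova}&Lipschitz gradients, $\bar N=K=1$&$O(LM\eps^{-3})$\\
Reshuffled \cite{lilyu}&Lipschitz gradients, $\bar N=1$&$O(LD\sqrt M\,\eps^{-3})$\\
Mirror&Lipschitz gradients&$\Theta(L\sqrt{MD}\,\eps^{-3})$\\
Mirror&Lipschitz Hessians, $\rho\lambda\ge L^2$&$\Theta(\sqrt{\rho MD}\,\eps^{-5/2})$\\
\bottomrule
\end{tabular}
\end{table}

With Lipschitz gradients alone, the network factor on a square grid falls from $M$ to $M^{3/4}$. With Lipschitz Hessians, the squared gradient norm decays as $H^{-4/5}$ in place of $H^{-2/3}$, on every network. Theorem~\ref{th:lower} with $\nu=0$ shows that some extra regularity is necessary for this change of exponent. The savings extend to rounds. For $\nu>0$, the cost of heterogeneity between clusters is at most of order $L\lambda\Delta/(K\eps^3)$, which is smaller than the corresponding term in \cite{lilyu} by a factor $K\sqrt M$.

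\section{Conclusion}\label{sec:con}
A suitable route removes the heterogeneity floor from the analysis of EdgeFLow. Shuffling groups of nearby stations, dwelling at each station and retracing each sweep gives a hop count of order $\sqrt{MD}\,\eps^{-2-1/(1+\nu)}$. In the worst case, no route or admissible learning-rate schedule improves this order, so further gains require a change to the algorithm, such as the corrections in \cite{even,crawshaw}. It remains open to find the optimal network factor for each individual graph and the optimal noise terms under H\"older Hessians.

\begin{thebibliography}{99}
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{shi} Y. Shi, Q. Hou, P. Fan, and K. B. Letaief, ``EdgeFLow: Serverless federated learning via sequential model migration in edge networks,'' arXiv:2603.02562, 2026.
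\bibitem{yan} X. Yan \emph{et al.}, ``Sequential federated learning in hierarchical architecture on non-IID datasets,'' arXiv:2408.09762, 2024.
\bibitem{mishchenko} K. Mishchenko, A. Khaled, and P. Richt\'arik, ``Random reshuffling: Simple analysis with vast improvements,'' in \emph{NeurIPS}, 2020.
\bibitem{koloskova} A. Koloskova, N. Doikov, S. U. Stich, and M. Jaggi, ``On convergence of incremental gradient for non-convex smooth functions,'' in \emph{ICML}, 2024.
\bibitem{lilyu} Y. Li and X. Lyu, ``Sharp bounds for sequential federated learning on heterogeneous data,'' \emph{J. Mach. Learn. Res.}, vol. 26, 2025.
\bibitem{even} M. Even, ``Stochastic gradient descent under Markovian sampling schemes,'' in \emph{ICML}, 2023.
\bibitem{crawshaw} M. Crawshaw and M. Liu, ``Federated learning under periodic client participation and heterogeneous data: A new communication-efficient algorithm and analysis,'' arXiv:2410.23131, 2024.
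\bibitem{strang} G. Strang, ``On the construction and comparison of difference schemes,'' \emph{SIAM J. Numer. Anal.}, vol. 5, 1968.
\bibitem{rajput} S. Rajput, K. Lee, and D. Papailiopoulos, ``Permutation-based SGD: Is random optimal?'' in \emph{ICLR}, 2022.
\bibitem{nguyen} L. M. Nguyen, D. T. Phan, and J. Kalagnanam, ``Learning to shuffle: Block reshuffling and reversal schemes for stochastic optimization,'' arXiv:2604.00260, 2026.
\bibitem{shaw} L. Shaw and P. A. Whalley, ``Randomised splitting methods and stochastic gradient descent,'' arXiv:2504.04274, 2025.
\bibitem{haochen} J. Z. HaoChen and S. Sra, ``Random shuffling beats SGD after finite epochs,'' in \emph{ICML}, 2019.
\bibitem{jli} J. Li, ``Centered permutation prefixes for SGD with random reshuffling: Sharp rates, H\"older geometry, and composite proximal extensions,'' arXiv:2609.04578, 2026.
\bibitem{cha} J. Cha, J. Lee, and C. Yun, ``Tighter lower bounds for shuffling SGD: Random permutations and beyond,'' in \emph{ICML}, 2023.
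\bibitem{sheng} Q. Sheng, ``Solving linear partial differential equations by exponential splitting,'' \emph{IMA J. Numer. Anal.}, vol. 9, 1989.
\bibitem{stich} S. U. Stich, ``Local SGD converges fast and communicates little,'' in \emph{ICLR}, 2019.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol. 184, 2020.
\bibitem{scaffold} S. P. Karimireddy \emph{et al.}, ``SCAFFOLD: Stochastic controlled averaging for federated learning,'' in \emph{ICML}, 2020.
\end{thebibliography}
\end{document}
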